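\documentclass[11pt]{article}
\usepackage{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{mdframed}
\usepackage{booktabs}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Oh}{\mathcal{O}}

\begin{document}

\title{\textbf{Averaging Improves the Complexity of a Non-Monotone Line-Search Method for Functions with Spurious Local Minima}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the Metropolis-based line-search method of Aminifard and Grapiglia, which lets the objective increase by up to $\sigma/(k+1)^{\theta}$ at iteration $k$. For $\theta\in(0,1)$, the known bound on the number of iterations needed to reach an $\epsilon$-approximate stationary point is $\Oh(\epsilon^{-2/\theta})$. We show that a weighted average of the iterates does better, with no additional evaluations. For scaled gradient directions and a Lipschitz continuous Hessian, the bound becomes $\Oh(\epsilon^{-(3+\theta)/(2\theta)})$. If the function values along the run stay bounded, it becomes $\Oh(\epsilon^{-\max\{2,3/(2\theta)\}})$, so the complexity of the monotone Armijo method is retained for every $\theta\geq 3/4$. The bounds are independent of the dimension and extend to H\"older continuous Hessians. Examples in three variables show that no deterministic rule for extracting a point from the run can improve their order.
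\end{abstract}

\section{Introduction}

This paper is concerned with the problem
\begin{equation}
\min_{x\in\R^{n}} f(x),
\label{eq:problem}
\end{equation}
where $f$ is smooth and may have a large number of non-global local minimizers. A method that must decrease $f$ at every step tends to stop at one that is close to its starting point. Non-monotone line searches \cite{GLL,ZH} drop this requirement. Given a descent direction $d_k$, they accept the point $x_k^{+}=x_k+\alpha d_k$ if
\begin{equation}
f(x_k^{+})\leq f(x_k)+\rho\alpha\langle\nabla f(x_k),d_k\rangle+\nu_k,
\label{eq:armijo}
\end{equation}
where $\rho\in(0,1)$ and $\nu_k\geq0$. For the rule of \cite{GLL}, and for summable $\nu_k$, a point with $\|\nabla f(x_k)\|\leq\epsilon$ is found in $\Oh(\epsilon^{-2})$ iterations \cite{CST,GS17}.

To prolong the exploration of the domain, Grapiglia and Sachs \cite{GS21} introduced a Metropolis-type term that need not be summable. Aminifard and Grapiglia \cite{AG} modified it to
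\begin{equation}
\nu_k=\sigma\exp\left(-\max\left\{\theta,\frac{f_{l(k)}-f(x_k^{+})}{\rho\alpha\langle\nabla f(x_k),d_k\rangle}\right\}\ln(k+1)\right),
\qquad f_{l(k)}=\max_{0\leq j\leq\min\{k,M\}}f(x_{k-j}),
\label{eq:nu}
\end{equation}
with $\sigma,\theta>0$. Their main result \cite[Theorem 2.2]{AG} assumes that $f$ is bounded below, that $\nabla f$ is Lipschitz continuous, and that
\begin{equation}
\langle\nabla f(x_k),d_k\rangle\leq-c_1\|\nabla f(x_k)\|^2,\qquad \|d_k\|\leq c_2\|\nabla f(x_k)\|.
\label{eq:related}
\end{equation}
It gives $\Oh(\epsilon^{-2})$ iterations for $\theta>1$ and $\Oh(\epsilon^{-2/\theta})$ iterations for $\theta\in(0,1)$. The second bound improved on the $\Oh(\epsilon^{-2(1+\theta)/\theta})$ bound of \cite{GS21} and is, to our knowledge, the best available in this range. It amounts to waiting until $\nu_k$ is of order $\epsilon^2$. The same threshold appears when (\ref{eq:armijo}) is used to absorb errors in the function values \cite{BCS}.

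Here we show that, if the Hessian is Lipschitz continuous, a relaxation of order $\epsilon^{3/2}$ is already small enough, provided that we return a running average of the iterates. The line search is left unchanged. More generally, suppose that the Hessian is H\"older continuous with exponent $\gamma$, and let $\mu=(2+\gamma)/(1+\gamma)$. For every $\theta\in(0,1)$ and every choice of the other parameters, we prove the bound
\begin{equation}
\Oh\left(\epsilon^{-2-\mu(1-\theta)/\theta}\right),\quad\text{and}\quad \Oh\left(\epsilon^{-\max\{2,\mu/\theta\}}\right)\ \text{ if $\{f(x_k)\}$ is bounded}.
\label{eq:rates}
\end{equation}
The case $\gamma=0$ needs only a Lipschitz gradient and gives back the exponent $2/\theta$. Every $\gamma>0$ gives a strictly smaller exponent; see Table \ref{tab:1}. We also prove matching lower bounds, valid for every deterministic rule that computes a point from the information gathered by the run.

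\begin{table}[h]
\centering
\begin{tabular}{lcccc}
\toprule
 & $\theta\in(0,1)$ & $\theta=1/4$ & $\theta=1/2$ & $\theta=3/4$\\
\midrule
Theorem 2.2 of \cite{AG} & $2/\theta$ & $8$ & $4$ & $8/3$\\
This paper & $(3+\theta)/(2\theta)$ & $13/2$ & $7/2$ & $5/2$\\
This paper, bounded values & $\max\{2,3/(2\theta)\}$ & $6$ & $3$ & $2$\\
\bottomrule
\end{tabular}
\caption{Exponent of $1/\epsilon$ for functions with Lipschitz gradient and Hessian.}
\label{tab:1}
\end{table}

Our upper bounds hold for directions $d_k=-H_k\nabla f(x_k)$ in which $H_k$ may be rescaled at any iteration, but replaced only when the average is restarted. This covers gradient directions, safeguarded spectral directions, and well-conditioned quasi-Newton matrices refreshed at the restarts. Some restriction is needed: we show that under (\ref{eq:related}) alone no average improves on the exponent $2/\theta$. Our results concern the cost of the relaxation (\ref{eq:nu}). Methods designed only to find stationary points can be faster \cite{LL,MT}.

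Several ingredients come from earlier work. Bounding the gradient at an average of nearby points through the smoothness of the Hessian is a device from accelerated nonconvex methods \cite{LL,MT}. Our main lemma has the ``improve or localize'' form of Jin, Netrapalli and Jordan \cite{JNJ}. Its proof uses a Moreau envelope as a Lyapunov function, following Davis and Drusvyatskiy \cite{DD}, together with weights that depend on the time remaining, in the spirit of last-iterate analyses \cite{SZ}. Long gradient steps on nonconvex functions are also studied in \cite{LZZ}, where they follow a designed schedule. What is new in our lemma is that the stepsizes are arbitrary and that the permitted increases of $f$ do not accumulate in the estimate. The lower bounds use interpolation of a prescribed run, as in \cite{CGT}.

Section 2 describes the averaged method and proves (\ref{eq:rates}). Section 3 contains the lower bounds.

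\section{Averaged Method and its Complexity Guarantees}

Throughout the paper we write
\[
\sigma_k=\frac{\sigma}{(k+1)^{\theta}},
\]
so that $0<\nu_k\leq\sigma_k$ in (\ref{eq:nu}). To see why averaging should help, consider a narrow valley. The line search enlarges the stepsize until a trial point is rejected, so the iterates can bounce between the walls with gradients of order $\sqrt{\sigma_k}$. These large components cancel in an average. The difficulty is to prove that the iterates either stay close to one another, so that their average is meaningful, or make real progress. We therefore average over blocks of iterations, and start a new block when $f$ has decreased by more than the relaxation. The index $a(k)$ below marks the start of the block containing $k$.

\begin{mdframed}
\noindent\textbf{Algorithm 1.} Metropolis-based line search with block averaging
\\[0.12cm]
\noindent\textbf{Step 0.} Choose $x_0\in\R^n$, $\alpha_0,\sigma,\theta>0$, $\beta,\rho\in(0,1)$ and an integer $M\geq1$. Set $a(0)=0$ and $k:=0$.
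\\[0.1cm]
\noindent\textbf{Step 1.} Choose a symmetric positive definite matrix $H_k$ and set $d_k=-H_k\nabla f(x_k)$.
\\[0.1cm]
\noindent\textbf{Step 2.} Let $i_k$ be the smallest integer $i\geq0$ for which (\ref{eq:armijo})--(\ref{eq:nu}) hold with $\alpha=\beta^{i}\alpha_k$.
\\[0.1cm]
\noindent\textbf{Step 3.} Set $x_{k+1}=x_k+\beta^{i_k}\alpha_kd_k$ and $\alpha_{k+1}=\beta^{i_k-1}\alpha_k$.
\\[0.1cm]
\noindent\textbf{Step 4.} With $t_k=\beta^{i_k}\alpha_k\|H_k\|$, set
\[
\bar x_k=\frac{\sum_{j=a(k)}^{k}t_jx_j}{\sum_{j=a(k)}^{k}t_j},\qquad
\bar g_k=\frac{\sum_{j=a(k)}^{k}t_j\nabla f(x_j)}{\sum_{j=a(k)}^{k}t_j},\qquad
D_k=\max_{a(k)\leq j\leq k}\|x_j-x_{a(k)}\|.
\]
If $f(x_{k+1})<f(x_{a(k)})-\sigma_{a(k)}$ or $k+1>2a(k)$, set $a(k+1)=k+1$. Otherwise set $a(k+1)=a(k)$. Set $k:=k+1$ and return to Step 1.
\end{mdframed}

Steps 1--3 are an instance of Algorithm 1 of \cite{AG}. Step 4 only updates running sums. We call $k$ an \emph{anchor} if $a(k)=k$. The analysis uses the following assumptions.
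\\[0.2cm]
\noindent\textbf{A1.} The gradient of $f$ is Lipschitz continuous with constant $L>0$.
\\[0.2cm]
\noindent\textbf{A2.} $f(x)\geq f_{low}$ for all $x\in\R^n$.
\\[0.2cm]
\noindent\textbf{A3.} There are $c_1,c_2>0$ such that, for all $k$, $c_1I\preceq H_k\preceq c_2I$ and $H_k$ is a scalar multiple of $H_{a(k)}$.
\\[0.2cm]
\noindent\textbf{A4.} There are $\gamma\in[0,1]$, $L_\gamma>0$ and symmetric matrices $A(x)$ such that
\[
\|\nabla f(y)-\nabla f(x)-A(x)(y-x)\|\leq L_\gamma\|y-x\|^{1+\gamma},\quad\forall x,y\in\R^n.
\]
Assumption A3 implies (\ref{eq:related}). Assumption A4 holds with $A(x)=\nabla^2f(x)$ if the Hessian is $\gamma$-H\"older continuous. For $\gamma=0$ it follows from A1, with $A(x)=0$ and $L_0=L$. We set
\[
\mu=\frac{2+\gamma}{1+\gamma},\qquad\kappa=\frac{c_2}{c_1},\qquad
\underline\alpha=\min\left\{\alpha_0,\frac{2(1-\rho)c_1}{Lc_2^2}\right\},\qquad
\tilde L=\frac{1}{\rho\beta c_1\underline\alpha}.
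\]

We first recall two estimates from \cite{GS17,AG}. By A1 and (\ref{eq:related}), every trial stepsize $\alpha\leq\underline\alpha$ is accepted. Either $\alpha_{k+1}>\alpha_k$ or $\alpha_{k+1}$ is a rejected stepsize, so $\alpha_k\geq\underline\alpha$ for all $k$. Since $\beta^{i_k}\alpha_k=\beta\alpha_{k+1}$, it follows that
\begin{equation}
t_k\geq\frac{1}{\rho\tilde L}\qquad\text{and}\qquad f(x_{k+1})\leq f(x_k)-\frac{\|\nabla f(x_k)\|^2}{\tilde L}+\sigma_k.
\label{eq:basic}
\end{equation}

The following lemma is the core of the analysis. In its setting, summing (i) and using the Cauchy--Schwarz inequality would only give $\|u_m\|^2\leq(m+1)S\nu/\rho$. The lemma removes the factor $m+1$ when the function is nearly quadratic.

\begin{lemma}
\label{lem:localize}
Let $F:\R^n\to\R$ be continuously differentiable, $\rho\in(0,1)$, $\nu,\delta,D>0$ and $m\geq1$. Let $u_0=0$ and $u_{k+1}=u_k-t_kg_k$ for $k<m$, where $g_k=\nabla F(u_k)$ and the $t_k>0$ are arbitrary. Suppose that
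\begin{itemize}
\item[(i)] $F(u_{k+1})\leq F(u_k)-\rho t_k\|g_k\|^2+\nu$ for $k<m$;
\item[(ii)] $F(u_k)\geq F(0)-\nu$ for $k\leq m$;
\item[(iii)] for some symmetric matrix $A$, $\|\nabla F(u)-g_0-Au\|\leq\delta$ whenever $\|u\|\leq D$;
\item[(iv)] $\|u_k\|\leq D$ for $k<m$.
\end{itemize}
Then, with $S=\sum_{k<m}t_k$,
\begin{equation}
\|u_m\|\leq\frac{32}{\rho}\sqrt{S\left(\nu+2\delta D+S\delta^2\right)}.
\label{eq:localize}
\end{equation}
\end{lemma}

\begin{proof}
We may assume that $F(0)=0$ and $A=\mathrm{diag}(\lambda_1,\ldots,\lambda_n)$. Let
\[
q(u)=\langle g_0,u\rangle+\tfrac12\langle Au,u\rangle,\qquad p_k=\nabla q(u_k),\qquad e_k=g_k-p_k,\qquad\eta=\nu+2\delta D+S\delta^2.
\]
By (iii) and (iv),
\begin{equation}
\|e_k\|\leq\delta\quad\text{and}\quad|F(u_k)-q(u_k)|\leq\delta D,\qquad k<m.
\label{eq:model}
\end{equation}
Put $c=\rho/16$ and $r_k=\sum_{j=k}^{m-1}t_j$, so that $r_0=S$ and $r_m=0$. Define
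\[
h_{k,i}=\frac{cr_k}{1+cr_k\max\{\lambda_i,0\}},\qquad
w_k=\frac{t_k}{t_k+2cr_{k+1}},\qquad
Q_k=\sum_{i=1}^{n}(t_k+h_{k+1,i})g_{k,i}^2,
\]
and
\[
E_k=\frac12\sum_{i:\lambda_i>0}h_{k,i}p_{k,i}^2,\qquad\Psi_k=q(u_k)-E_k\quad(k<m),\qquad\Psi_m=F(u_m).
\]
Thus, for $k<m$, $\Psi_k$ is obtained by replacing the strictly convex part of $q$ with its Moreau envelope of parameter $cr_k$.

\medskip\noindent\emph{Part 1: a one-step inequality.} We claim that
\begin{equation}
\Psi_{k+1}-\Psi_k\leq w_k\left(\eta-\frac{\rho}{8}Q_k\right),\qquad k<m.
\label{eq:onestep}
\end{equation}
First let $k\leq m-2$. Fix a coordinate $i$, and write $t,w,\lambda,g,p,e$ for $t_k,w_k,\lambda_i,g_{k,i},p_{k,i},e_{k,i}$. Let $\tau=cr_{k+1}$, $h=h_{k+1,i}$, $\tilde h=h_{k,i}$ and $p'=p_{k+1,i}=p-t\lambda g$. The contribution of this coordinate to $q(u_{k+1})-q(u_k)$ is $\Delta=-tg(p+p')/2$. Denote by $X$ its contribution to $\Psi_{k+1}-\Psi_k$. We show that
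\begin{equation}
X\leq w\left(\Delta+\frac{5\rho}{16}tg^2-\frac{\rho}{8}hg^2+Se^2\right).
\label{eq:coordinate}
\end{equation}

If $\lambda\leq0$, then $X=\Delta\leq-tgp$, $h=\tau\leq S$ and $(1-w)t=2wh$. Hence
\[
X=w\Delta+(1-w)\Delta\leq w\left(\Delta-2hg(g-e)\right)\leq w\left(\Delta-hg^2+he^2\right),
\]
which implies (\ref{eq:coordinate}).

If $\lambda>0$, then $(p'^2-p^2)/2=\lambda\Delta$, and so
\[
X=(1-h\lambda)\Delta+\tfrac12(\tilde h-h)p^2.
\]
Let $v=(1-t\lambda/2)g$, so that $\Delta=-tg(v-e)$. The identity
\[
1-h\lambda=\frac{1}{1+\tau\lambda}=w+\frac{2wh}{t}\left(1-\frac{t\lambda}{2}\right)
\]
gives
\[
(1-h\lambda)\Delta=w\left(\Delta-2hv(v-e)\right)\leq w\left(\Delta-hv^2+he^2\right).
\]
When $t\lambda\leq1$ we have $g^2\leq4v^2$, and when $t\lambda>1$ we have $h\leq1/\lambda<t$. In both cases $hg^2\leq4hv^2+tg^2$, and therefore $-hv^2\leq-\rho hv^2\leq\frac{\rho}{4}(t-h)g^2$. Moreover,
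\[
0\leq\tilde h-h\leq\frac{ct}{1+\tau\lambda}=\frac{cw(t+2\tau)}{1+\tau\lambda}\leq cw(t+2h),\qquad\tfrac12p^2\leq g^2+e^2.
\]
Together these estimates yield
\[
X\leq w\left(\Delta+\frac{\rho}{4}(t-h)g^2+c(t+2h)g^2+(h+ct+2ch)e^2\right).
\]
This implies (\ref{eq:coordinate}), because $c=\rho/16$ and $h+ct+2ch\leq2cr_k\leq S$.

By (i) and (\ref{eq:model}), $q(u_{k+1})-q(u_k)\leq-\rho t_k\|g_k\|^2+\nu+2\delta D$. Summing (\ref{eq:coordinate}) over the coordinates thus proves (\ref{eq:onestep}) for $k\leq m-2$. For $k=m-1$ we have $w_k=1$, $Q_k=t_k\|g_k\|^2$ and $E_k\leq ct_k(\|g_k\|^2+\delta^2)$. Then
\[
\Psi_m-\Psi_{m-1}=F(u_m)-q(u_{m-1})+E_{m-1}\leq-(\rho-c)Q_{m-1}+\nu+\delta D+S\delta^2,
\]
and (\ref{eq:onestep}) holds in this case too.

\medskip\noindent\emph{Part 2: a weighted sum.} Since $h_{k,i}\leq\min\{h_{k+1,i}+t_k,S\}$, we have $E_k\leq Q_k+S\delta^2$. By (ii) and (\ref{eq:model}), it follows that $\Psi_k\geq-\eta-Q_k$ for $k<m$. So $\Psi_k\geq-9\eta/\rho$ if $Q_k\leq8\eta/\rho$. If instead $Q_k>8\eta/\rho$, then $\Psi_k\geq\Psi_{k+1}$ by (\ref{eq:onestep}). As $\Psi_m\geq-\nu$, backward induction shows that
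\[
V_k:=\Psi_k+9\eta/\rho\geq0,\qquad k\leq m.
\]
Also $V_0\leq9\eta/\rho$, because $\Psi_0=-E_0$. Since $r_k$ decreases,
\[
\sum_{k<m}\sqrt{r_k}\,(\Psi_k-\Psi_{k+1})\leq\sum_{k<m}\left(\sqrt{r_k}\,V_k-\sqrt{r_{k+1}}\,V_{k+1}\right)\leq\frac{9\eta}{\rho}\sqrt S.
\]
From $t_k=r_k-r_{k+1}$ we obtain
\begin{equation}
\frac{t_k}{r_k}\leq w_k\leq\frac{8t_k}{\rho r_k},\qquad\sum_{k<m}\frac{t_k}{\sqrt{r_k}}\leq2\sqrt S.
\label{eq:weights}
\end{equation}
Multiplying (\ref{eq:onestep}) by $\sqrt{r_k}$ and summing, we conclude that
\begin{equation}
\sum_{k<m}\sqrt{r_k}\,w_kQ_k\leq\frac{8}{\rho}\left(\frac{16\eta}{\rho}+\frac{9\eta}{\rho}\right)\sqrt S=B\sqrt S,\qquad B:=\frac{200\eta}{\rho^2}.
\label{eq:dissipation}
\end{equation}

\medskip\noindent\emph{Part 3: the displacement.} Let $\Pi_+$ and $\Pi_-$ be the projections onto the coordinates with $\lambda_i>0$ and $\lambda_i\leq0$, respectively. We have
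\[
w_kQ_k\geq w_k(t_k+cr_{k+1})\|\Pi_-g_k\|^2\geq\tfrac12t_k\|\Pi_-g_k\|^2.
\]
The Cauchy--Schwarz inequality, (\ref{eq:weights}) and (\ref{eq:dissipation}) then give
\begin{equation}
\|\Pi_-u_m\|^2\leq\left(\sum_{k<m}\frac{t_k}{\sqrt{r_k}}\right)\left(\sum_{k<m}\sqrt{r_k}\,t_k\|\Pi_-g_k\|^2\right)\leq4BS.
\label{eq:minus}
\end{equation}
Since $q$ is concave on the range of $\Pi_-$,
\[
q(\Pi_-u_{j+1})-q(\Pi_-u_j)\leq-t_j\langle\Pi_-(g_j-e_j),\Pi_-g_j\rangle\leq t_j\delta^2,
\]
and so $q(\Pi_-u_k)\leq S\delta^2$. Since $q$ is convex on the range of $\Pi_+$, for $k<m$ we get
\[
\langle\Pi_+g_k,\Pi_+u_k\rangle\geq q(\Pi_+u_k)-\delta D=q(u_k)-q(\Pi_-u_k)-\delta D\geq-\eta.
\]
Furthermore, $t_k^2\|g_k\|^2\leq t_kQ_k\leq\sqrt S\sqrt{r_k}\,w_kQ_k$ by (\ref{eq:weights}). Hence
\begin{equation}
\|\Pi_+u_m\|^2=\sum_{k<m}\left(-2t_k\langle\Pi_+g_k,\Pi_+u_k\rangle+t_k^2\|\Pi_+g_k\|^2\right)\leq2\eta S+BS.
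\label{eq:plus}
\end{equation}
Adding (\ref{eq:minus}) and (\ref{eq:plus}) gives $\|u_m\|^2\leq1002\,\eta S/\rho^2$, which implies (\ref{eq:localize}).
\end{proof}

We return to Algorithm 1. By A4, on the ball of radius $D_k$ around $x_{a(k)}$ the gradient is within $L_\gamma D_k^{1+\gamma}$ of an affine map. This ball contains $x_{a(k)},\ldots,x_k$ and $\bar x_k$, and affine maps commute with averages. Therefore
\begin{equation}
\|\nabla f(\bar x_k)\|\leq\Gamma_k:=\|\bar g_k\|+2L_\gamma D_k^{1+\gamma}.
\label{eq:certificate}
\end{equation}
If $\nabla f(x_k)=0$, the method stops and we set $\bar x_k=x_k$ and $\Gamma_k=0$. For $\epsilon>0$, define
\[
\bar T(\epsilon)=\inf\{k\in\mathbb N:\Gamma_k\leq\epsilon\},\qquad
\delta=\frac{\rho^2\epsilon}{2^{13}\sqrt\kappa},\qquad\Lambda=\frac{2^{15}\kappa\tilde L}{\rho\epsilon^2}.
\]
We have not tried to optimize the numerical constants. The next lemma shows that, once the relaxation is small, a long block must contain an approximately stationary average.

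\begin{lemma}
\label{lem:block}
Suppose that A1--A4 hold. Let $k\leq\bar T(\epsilon)$ and $a=a(k)$. If $L_\gamma\sigma_a^{1+\gamma}\leq\delta^{2+\gamma}$, then $k-a\leq\Lambda\sigma_a/2$.
\end{lemma}

\begin{proof}
Let $P=H_a/\|H_a\|$. By A3, $\kappa^{-1}I\preceq P\preceq I$ and $x_{j+1}=x_j-t_jP\nabla f(x_j)$ for $a\leq j<k$. Set
\[
F(u)=f(x_a+P^{1/2}u),\qquad u_j=P^{-1/2}(x_{a+j}-x_a),\qquad S_j=t_a+\cdots+t_{a+j-1},
\]
so that $u_{j+1}=u_j-t_{a+j}\nabla F(u_j)$ for $j<k-a$. Let
\[
\nu=\sigma_a,\qquad\tau=\frac{2^{14}\kappa\nu}{\rho^2\epsilon^2},\qquad D=\frac{64}{\rho}\sqrt{\nu\tau}.
\]
Then $\delta D=\nu$ and $\tau\delta^2\leq\nu$. For every $m\leq k-a$, condition (i) of Lemma \ref{lem:localize} follows from (\ref{eq:armijo}), and condition (ii) holds because $a(k)=a$. Condition (iii) holds with $A=P^{1/2}A(x_a)P^{1/2}$, since $\|P\|=1$ and $L_\gamma D^{1+\gamma}=L_\gamma(\nu/\delta)^{1+\gamma}\leq\delta$.

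Suppose that $S_{k-a}\geq\tau$, and let $m\geq1$ be the first index with $S_m\geq\tau$. If $1\leq j<m$ and $\|u_0\|,\ldots,\|u_{j-1}\|\leq D$, then Lemma \ref{lem:localize} gives $\|u_j\|\leq(32/\rho)\sqrt{4\nu\tau}=D$. By induction, (iv) holds for $m$. A further application of the lemma yields
\[
\frac{\|u_m\|}{S_m}\leq\frac{32}{\rho}\sqrt{\frac{3\nu}{S_m}+\delta^2}\leq\frac{64}{\rho}\sqrt{\frac{\nu}{\tau}}=\frac{\epsilon}{2\sqrt\kappa}.
\]
Now $\bar g_{a+m-1}=-P^{-1/2}u_m/S_m$ and $D_{a+m-1}\leq D$. Thus $\Gamma_{a+m-1}\leq\epsilon/2+2\delta\leq\epsilon$, which is impossible because $a+m-1<\bar T(\epsilon)$. Hence $S_{k-a}<\tau$, and (\ref{eq:basic}) gives $k-a\leq\rho\tilde L\tau=\Lambda\sigma_a/2$.
\end{proof}

We can now state the main result.

\begin{theorem}
\label{thm:upper}
Suppose that A1--A4 hold. Given $\epsilon>0$, let
\[
K=\left\lceil\max\left\{(\sigma\Lambda)^{\frac{1}{1+\theta}},\left(\sigma L_\gamma^{\frac{1}{1+\gamma}}\delta^{-\mu}\right)^{\frac1\theta}\right\}\right\rceil.
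\]
Then $\|\nabla f(\bar x_{\bar T(\epsilon)})\|\leq\epsilon$ and
\begin{equation}
\bar T(\epsilon)\leq3K+\Lambda\left(\max_{k\leq2K}f(x_k)-f_{low}\right).
\label{eq:main}
\end{equation}
In particular, for $\theta\in(0,1)$ and $\epsilon\in(0,1)$:
\begin{itemize}
\item[(a)] we always have
\[
\bar T(\epsilon)\leq3K+\Lambda\left(f(x_0)-f_{low}+\frac{\sigma(2K)^{1-\theta}}{1-\theta}\right)=\Oh\left(\epsilon^{-2-\mu(1-\theta)/\theta}\right);
\]
\item[(b)] if $f(x_k)\leq f_{up}$ for all $k$, then
\[
\bar T(\epsilon)\leq3K+\Lambda(f_{up}-f_{low})=\Oh\left(\epsilon^{-\max\{2,\mu/\theta\}}\right).
\]
\end{itemize}
\end{theorem}

\begin{proof}
By the choice of $K$, every $a\geq K$ satisfies $L_\gamma\sigma_a^{1+\gamma}\leq\delta^{2+\gamma}$ and $\Lambda\sigma_a\leq K$. Let $a<b$ be consecutive anchors with $a\geq K$ and $b\leq\bar T(\epsilon)$. We claim that
\begin{equation}
b-a\leq\Lambda\left(f(x_a)-f(x_b)\right).
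\label{eq:blockdecrease}
\end{equation}
Lemma \ref{lem:block} gives $b-1-a\leq\Lambda\sigma_a/2<a$, so $b\leq2a$. By Step 4, the restart at $b$ must then have been caused by $f(x_a)-f(x_b)>\sigma_a$. If $b\geq a+2$, then $b-a\leq2(b-1-a)\leq\Lambda\sigma_a$ and the claim follows. If $b=a+1$, we use $\|\nabla f(x_a)\|=\Gamma_a>\epsilon$ in (\ref{eq:basic}) to get
\[
\epsilon^2/\tilde L\leq f(x_a)-f(x_b)+\sigma_a\leq2\left(f(x_a)-f(x_b)\right),
\]
which also implies (\ref{eq:blockdecrease}).

Inequality (\ref{eq:main}) is immediate if $\bar T(\epsilon)<2K$. Otherwise, take any integer $T$ with $2K\leq T\leq\bar T(\epsilon)$. Consecutive anchors always satisfy $b\leq2a+1$, so there is an anchor $a_0\in[K,2K]$. Sum (\ref{eq:blockdecrease}) over the blocks between $a_0$ and $a(T)$, and apply Lemma \ref{lem:block} with $k=T$. This gives
\[
T=a_0+\left(a(T)-a_0\right)+\left(T-a(T)\right)\leq2K+\Lambda\left(f(x_{a_0})-f_{low}\right)+K.
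\]
So $\bar T(\epsilon)$ is finite and satisfies (\ref{eq:main}). The bound on the gradient is (\ref{eq:certificate}).

Now let $\theta\in(0,1)$. Since $\mu\geq3/2$, we have $2/(1+\theta)\leq\mu/\theta$, and hence $K=\Oh(\epsilon^{-\mu/\theta})$. This proves (b). For (a), it follows from (\ref{eq:basic}) that
\[
\max_{k\leq2K}f(x_k)\leq f(x_0)+\sum_{k<2K}\sigma_k\leq f(x_0)+\frac{\sigma(2K)^{1-\theta}}{1-\theta},
\]
and $\mu/\theta\leq2+\mu(1-\theta)/\theta$ because $\mu\leq2$.
\end{proof}

The exponent in (a) equals
\[
\frac{2}{\theta}-\frac{\gamma(1-\theta)}{(1+\gamma)\theta},
\]
so it is smaller than that of \cite{AG} whenever $\gamma>0$. For $\theta>1$, (\ref{eq:main}) gives $\Oh(\epsilon^{-2})$, as in \cite{AG}. The points $\bar x_k$ do not depend on $\epsilon$, $L$, $\gamma$ or $L_\gamma$. If $\gamma$ and $L_\gamma$ are known, then $\Gamma_k$ identifies a suitable average without any further evaluation. If they are not, one can test $\nabla f(\bar x_k)$ directly, at the cost of one more gradient per iteration.

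The hypothesis of (b) is easy to check. By (\ref{eq:basic}), $f$ can increase only from a point with $\|\nabla f(x_k)\|^2\leq\tilde L\sigma$, and then by at most $\sigma$. So we may take
\begin{equation}
f_{up}=\max\left\{f(x_0),\ \sigma+\sup\{f(x):\|\nabla f(x)\|^2\leq\tilde L\sigma\}\right\}
\label{eq:fup}
\end{equation}
whenever the supremum is finite. This is the case if $f$ is bounded, or if $\|\nabla f(x)\|\to\infty$ as $\|x\|\to\infty$. The Rastrigin and Griewank functions are of the second kind and satisfy A4 with $\gamma=1$. For such functions the complexity is $\Oh(\epsilon^{-2})$ for all $\theta\geq3/4$, although $\sum_k\sigma_k=\infty$ when $\theta\leq1$.

\section{Worst-Case Examples}

In this section we fix the parameters $\alpha_0,\sigma,\beta,\rho,M$, as well as $\theta\in(0,1)$ and $\gamma\in[0,1]$. Constants, including those implicit in $\Oh$, $\Omega$ and $\asymp$, depend only on these numbers. We take $H_k=I$, so that $t_k$ is the accepted stepsize and all trial stepsizes lie in the grid $\mathcal G=\{\alpha_0\beta^j:j\in\mathbb Z\}$.

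For a trial stepsize $t$ at iteration $k$, let
\[
U=f(x_k-t\nabla f(x_k))-f(x_k),\qquad W=\rho t\|\nabla f(x_k)\|^2.
\]
Since $f_{l(k)}\geq f(x_k)$, the term (\ref{eq:nu}) equals $\sigma_k$ whenever $U\leq\theta W$. Thus
\begin{equation}
\begin{array}{l}
t\text{ is accepted if }\ U\leq\theta W\ \text{ and }\ U+W\leq\sigma_k,\\[0.1cm]
t\text{ is rejected if }\ U+W>\sigma_k.
\end{array}
\label{eq:test}
\end{equation}
Let $\xi=\theta(1-\beta)/6$, and fix $\lambda$ with $2\leq\alpha_0\lambda\leq2+2\theta\rho$ and $1/\lambda\notin\mathcal G$. We first describe the behavior of the method in a straight valley.

\begin{lemma}
\label{lem:valley}
There are constants $c_3,\bar t>0$ with the following property. Suppose that, from some iteration $N$ on, the method is applied to $f(y,z)=\mathrm{const}-Gy+\lambda z^2/2$, with arbitrary earlier function values in memory. Suppose also that $\alpha_N\in\mathcal G$, $\alpha_N\geq\alpha_0$ and $2\lambda z_N^2\geq\xi\sigma_N$. Then $z_k^2\geq c_3\sigma_k$ for all $k\geq N$. Moreover, if $G^2\leq\sigma_k$, every trial stepsize $t\geq\bar t$ at iteration $k$ has $U>\sigma_k$.
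\end{lemma}

\begin{proof}
We have $z_{k+1}=(1-t_k\lambda)z_k$ and
\[
U=-tG^2+t\lambda^2z_k^2\left(\frac{t\lambda}{2}-1\right),\qquad W=\rho t\left(G^2+\lambda^2z_k^2\right).
\]
Call $k$ \emph{low} if $2\lambda z_k^2<\xi\sigma_k$. If $k$ is low and $t\leq\alpha_0$, then $U\leq\theta W$ and
\[
U+W\leq2\alpha_0\lambda^2z_k^2\leq8\lambda z_k^2\leq\sigma_k.
\]
By (\ref{eq:test}), every low index therefore satisfies $t_k\geq\min\{t_{k-1}/\beta,\alpha_0\}$. The argument leading to (\ref{eq:basic}) also gives $t_k\geq\beta\min\{\alpha_0,2(1-\rho)/\lambda\}$ for all $k\geq N$.

Let $k$ be low, and let $j\in[N,k)$ be the last earlier index that is not low. By the two bounds just obtained, at most a constant number $J$ of the stepsizes $t_j,\ldots,t_{k-1}$ are smaller than $\alpha_0$. The others satisfy $|1-t\lambda|\geq1$. With $\varpi=\inf_{t\in\mathcal G}|1-t\lambda|\in(0,1]$, we get
\[
z_k^2\geq\varpi^{2J}z_j^2\geq c_3\sigma_k,\qquad c_3=\frac{\varpi^{2J}\xi}{2\lambda}.
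\]
The same bound holds trivially if $k$ is not low. Finally, if $G^2\leq\sigma_k$ and $t\lambda\geq2$, then $U\geq t\sigma_k\left[c_3\lambda^2(t\lambda/2-1)-1\right]$. This exceeds $\sigma_k$ once $t$ is larger than a constant.
\end{proof}

The case $G=0$, $N=0$ explains two features of Theorem \ref{thm:upper}. First, averaging is necessary. On the quadratic $\lambda z^2/2$, started with $2\lambda z_0^2=\xi\sigma$, the iterates need $\Omega(\epsilon^{-2/\theta})$ steps to reach a gradient of size $\epsilon$.

Second, A3 cannot be weakened to (\ref{eq:related}). Take $f(y,z)=(y^2+\lambda z^2)/2$, with the same $z_0$ and with $y_0=2\epsilon$. Let $d_k$ keep only the component of $-\nabla f(x_k)$ that is largest in absolute value, so that (\ref{eq:related}) holds with $c_1=1/2$ and $c_2=1$. As long as $c_3\lambda^2\sigma_k>4\epsilon^2$, only $z$ is updated. Hence for $\Omega(\epsilon^{-2/\theta})$ iterations every average of the iterates has $y=2\epsilon$, and its gradient has norm at least $2\epsilon$.

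Next we consider all ways of using the run. The \emph{record} of $T$ iterations consists of the iterates $x_0,\ldots,x_T$, the trial points of iterations $0,\ldots,T-1$, the values of $f$ at all these points, and the gradients at the iterates. An \emph{output rule} is any map from records to points. One example is the rule that returns the $\bar x_k$, $k<T$, with the smallest $\Gamma_k$; it succeeds as soon as $T>\bar T(\epsilon)$.

\begin{theorem}
\label{thm:lower}
There are positive constants $L,L_\gamma,\Delta_0,c_4,\epsilon_0$ such that the following hold for every $\epsilon\in(0,\epsilon_0]$ and every output rule.
\begin{itemize}
\item[(a)] If $T\leq c_4\epsilon^{-2-\mu(1-\theta)/\theta}$, there are $x_0\in\R^3$ and $f:\R^3\to\R$ satisfying A1, A2, A4 and $f(x_0)-f_{low}\leq\Delta_0$, for which the output $\hat x$ after $T$ iterations has $\|\nabla f(\hat x)\|>\epsilon$.
\item[(b)] If $T\leq c_4\epsilon^{-\max\{2,\mu/\theta\}}$, the same is true with the further property that $f(x_k)-f_{low}\leq\Delta_0$ for all $k$.
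\end{itemize}
\end{theorem}

\begin{proof}
Put $\iota=1$ in case (a) and $\iota=0$ in case (b). The iterates will first cross a sequence of small ripples, climbing if $\iota=1$, and will then descend a long valley.

\medskip\noindent\emph{Part 1: the prescribed steps.} Let $\zeta=\theta\gamma/(2+\gamma)$ and $t_0=\alpha_0$. Set $t_{k+1}=t_k/\beta$ if $t_k/\beta\leq\alpha_0(k+2)^\zeta$, and $t_{k+1}=t_k$ otherwise. Then $t_k\leq\alpha_0(k+1)^\zeta$. If $j\leq k$ is the last index such that $j=0$ or $t_j=t_{j-1}$, then $t_k\geq\beta^{1-(k-j)}\alpha_0(j+1)^\zeta$. As $k+1\leq(j+1)(k-j+1)$, we conclude that $t_k\asymp(k+1)^\zeta$.

With $\bar\beta=(1+\beta)/2$, define $G_k>0$ and $\ell_k$ by
\[
\rho t_kG_k^2=\bar\beta\sigma_k,\qquad\ell_k=t_kG_k.
\]
The sequence $G_k$ decreases, and
\begin{equation}
\ell_k\asymp\sigma_k^{1/(2+\gamma)},\qquad G_k\asymp\ell_k^{1+\gamma}\asymp\sigma_k^{1/\mu},\qquad G_k\ell_k\leq\sigma_k/\rho.
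\label{eq:scales}
\end{equation}
Let $N$ be the first index with $G_N<2\epsilon/(\beta\rho\xi)$. For small $\epsilon$ we have $N\geq1$ and $N\asymp\epsilon^{-\mu/\theta}$. We keep these sequences only for $k<N$, and redefine $G_N=2\epsilon$. Finally, let $y_0=0$, $\phi_0=1$,
\[
y_{k+1}=y_k+\ell_k,\qquad\phi_{k+1}=\phi_k+\iota\xi\sigma_k\quad(k<N),\qquad Y=y_N+\frac{\phi_N}{2\epsilon}.
\]

\medskip\noindent\emph{Part 2: the function.} Fix a $C^\infty$ function $\chi:\R\to[0,1]$ that equals $1$ on $(-\infty,1]$ and $0$ on $[2,\infty)$. Let $\omega=\rho\xi/2$. For $k<N$ and $y=y_k+s\ell_k$ with $s\in[0,1]$, set
\[
\phi(y)=\phi_k+(\phi_{k+1}-\phi_k)\left(1-\chi(3s)\right)-G_k\ell_ks\,\chi\!\left(\frac s\omega\right)+G_{k+1}\ell_k(1-s)\,\chi\!\left(\frac{1-s}{\omega}\right).
\]
Outside $[0,y_N]$, set
\[
\phi(y)=\begin{cases}
1-G_0y\,\chi(-y),&y\leq0,\\
2\epsilon(Y-y)\,\chi(y-Y),&y\geq y_N.
\end{cases}
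\]
Near each $y_k$, $k\leq N$, we have $\phi(y)=\phi_k-G_k(y-y_k)$, so $\phi$ is smooth. By (\ref{eq:scales}), on $[y_k,y_{k+1}]$ we have $|\phi''|=\Oh(\ell_k^\gamma)$ and $|\phi'''|=\Oh(\ell_k^{\gamma-1})$. On the two outer pieces both derivatives are $\Oh(1)$. Since $\phi''$ vanishes at all the $y_k$, it is bounded and $\gamma$-H\"older continuous on $\R$, uniformly in $\epsilon$. Also, $\phi$ is bounded below by a constant, and it is bounded above by a constant if $\iota=0$.

We need two further properties. The first is
\begin{equation}
\phi(y)\geq\phi_k-\xi\sigma_k\qquad\text{for }k<N\text{ and }y\in[y_k,y_k+\ell_k/\beta].
\label{eq:dip}
\end{equation}
Indeed, on $[y_j,y_{j+1}]$ with $k\leq j<N$ we have $\phi\geq\phi_j-2\omega G_j\ell_j\geq\phi_k-\xi\sigma_k$. If $y\geq y_N$, then $\phi(y)\geq\phi_N-2\epsilon\ell_k/\beta$, and $2\epsilon\ell_k/\beta\leq\rho\xi G_k\ell_k\leq\xi\sigma_k$. The second property follows from (\ref{eq:scales}) and the lengths of the affine pieces: there is $R\asymp\epsilon^{1/(1+\gamma)}$ such that
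\begin{equation}
|\phi'(y)|\geq2\epsilon\quad\text{whenever $y$ is within distance $R$ of }\{y_0,\ldots,y_{N-1}\}\cup[y_N,Y].
\label{eq:slope}
\end{equation}

Let $f_0(y,z,w)=\phi(y)+\lambda z^2/2$. Define $z_{k+1}=(1-t_k\lambda)z_k$ for $k<N$, with $z_0$ chosen so that $2\lambda z_N^2=\xi\sigma_N$, and take $x_0=(0,z_0,0)$. Since $t_k\lambda\geq2$, the sequence $|z_k|$ is nondecreasing and $t_k\lambda\leq2(t_k\lambda-1)^2$. Hence
\begin{equation}
t_k\lambda^2z_k^2\leq2\lambda z_{k+1}^2\leq\xi\sigma_k,\qquad k<N.
\label{eq:zsmall}
\end{equation}

\medskip\noindent\emph{Part 3: the run on $f_0$.} We show by induction that $x_k=(y_k,z_k,0)$ for $k\leq N$, and that the accepted stepsizes are the prescribed ones. At iteration $k<N$ the first trial stepsize is $t_k$ or $t_k/\beta$. For $t=t_k/\beta$ the term $\lambda z^2/2$ does not decrease, so (\ref{eq:dip}) gives
\[
U+W\geq(\bar\beta/\beta-\xi)\sigma_k>\sigma_k.
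\]
For $t=t_k$, (\ref{eq:zsmall}) gives $U\leq2\xi\sigma_k$ and $\bar\beta\sigma_k\leq W\leq(\bar\beta+\xi)\sigma_k$. We have $2\xi\leq\theta\bar\beta$ and $\bar\beta+3\xi\leq1$. By (\ref{eq:test}), $t_k/\beta$ is rejected if tried, and $t_k$ is accepted.

If $\iota=1$, then $\phi_N\geq\xi N\sigma_N\asymp\epsilon^{-\mu(1-\theta)/\theta}$. If $\iota=0$, then $\phi_N=1$. Both exponents in the theorem are at most $2/\theta$. So, for $c_4$ small enough, in either case
\begin{equation}
T\leq N+\frac{\phi_N}{4\bar t\epsilon^2}\qquad\text{and}\qquad\sigma_k\geq4\epsilon^2\quad\text{for }k<T.
\label{eq:horizon}
\end{equation}
Let $\tilde f=2\epsilon(Y-y)+\lambda z^2/2$. For $y\geq y_N$ we have $f_0\geq\tilde f$, with equality when $y\leq Y+1$. Lemma \ref{lem:valley} applies to $\tilde f$ with $G=2\epsilon$. By induction, the runs on $f_0$ and $\tilde f$ from $x_N$ produce the same iterates up to index $T$. Indeed, at an iteration $k\in[N,T)$, a trial stepsize $t\geq\bar t$ increases $\tilde f$, and hence $f_0$, by more than $\sigma_k$, so it is rejected in both runs. A trial stepsize $t<\bar t$ leads to a point with $y_N\leq y\leq y_N+2\epsilon\bar t(k+1-N)\leq Y$, where the two functions agree.

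Consequently, the $y$-coordinates of $x_0,\ldots,x_T$ all belong to the set in (\ref{eq:slope}), and all trial points lie in the plane $w=0$.

\medskip\noindent\emph{Part 4: the output.} Let $\hat x=(\hat y,\hat z,\hat w)$ be the output for the record of $f_0$. If $\hat y$ is within distance $R$ of the set in (\ref{eq:slope}), then $\|\nabla f_0(\hat x)\|\geq2\epsilon$ and we take $f=f_0$. Otherwise, choose $j\in\{1,2\}$ with $|\cos(j\hat w/R)|\geq1/2$, which is possible because $\cos2s=2\cos^2s-1$. Let
\[
f(y,z,w)=f_0(y,z,w)+3\epsilon R\,\sin\!\left(\frac{jw}{R}\right)\chi\!\left(\frac{2|y-\hat y|}{R}\right).
\]
The added term vanishes on the plane $w=0$ and in a neighborhood of each of $x_0,\ldots,x_T$. So $f$ and $f_0$ have the same record and the same output, while $|\partial_wf(\hat x)|\geq3\epsilon/2$.

The added term is $\Oh(1)$, its second derivatives are $\Oh(\epsilon/R)=\Oh(R^\gamma)$, and its third derivatives are $\Oh(R^{\gamma-1})$. Hence $f$ satisfies A1, A2 and A4, and $f(x_0)-f_{low}$ is bounded, all uniformly in $\epsilon$. Finally, if $\iota=0$, then $f\leq\Oh(1)+\lambda z^2/2$ and $\|\nabla f\|\geq\lambda|z|$. The number $f_{up}$ in (\ref{eq:fup}) is then bounded by a constant, which completes the proof of (b).
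\end{proof}

\section{Conclusion}

We have shown that the Metropolis-based line search of \cite{AG} yields approximate stationary points sooner than its iterates indicate. For scaled gradient directions and a Lipschitz continuous Hessian, block averaging lowers the complexity for $\theta\in(0,1)$ from $\Oh(\epsilon^{-2/\theta})$ to $\Oh(\epsilon^{-(3+\theta)/(2\theta)})$. When the function values remain bounded, it lowers it to $\Oh(\epsilon^{-\max\{2,3/(2\theta)\}})$. In that case, exploration starts to worsen the order of the complexity at $\theta=3/4$ rather than at $\theta=1$. These bounds, and their versions for H\"older continuous Hessians, are optimal in $\epsilon$ among deterministic output rules. Our analysis does not cover quasi-Newton matrices updated at every iteration, as used in the experiments of \cite{AG}, and we have not tested the averaged method numerically.

\end{document}
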